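# Separating Spectral Residual Correction from Momentum Design

Claude

*Autonomous unpublished manuscript*

## Abstract

AIMuon applies the matrix sign separately to the momentum and to the gradient–momentum residual, and then adds the two directions. We ask whether this achieves anything that a better momentum followed by one matrix sign cannot. We show that it does. With a fixed residual weight and no RMS matching, AIMuon attains in each layer the better of the stationarity bounds of Muon with and without momentum. On a class of two-layer problems, it reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps. On the same class, the optimal exponent is $4$ for the family containing Muon and Muon-Nesterov. It is exactly $10/3$ for the best nonnegative, nonincreasing momentum filter shared by the layers. The lower bounds hold at every iterate and allow each layer its own nonincreasing stepsize schedule. Finally, iterating the residual correction matches the bound for Muon with momentum tuned separately in every layer, up to a factor $T^{o(1)}$ over $T$ steps.

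## 1 Introduction

Muon (Jordan et al., 2024) averages past gradients and steps along the matrix sign of the average. Averaging is needed because the sign of a noisy gradient is biased. It also makes the update respond slowly when the gradient changes. Noisy layers therefore favor a long memory, while sharply curved layers with little noise favor a short one.

One response is to redesign the average. Nesterov momentum, quasi-hyperbolic momentum, and mixtures of exponential moving averages (EMAs) all combine recent and old gradients linearly. Each can be placed in front of the matrix sign.

Ren et al. (2026) take another route with AIMuon. They keep the EMA momentum $M_k$, form the residual $E_k=G_k-M_k$, and transform the two matrices separately. They observe that the resulting direction differs from that of the mixture $M_k+cE_k$. Their ablations favor the separate transformation, and a fixed residual weight retains most of the gain. Their convergence theorem does not compare the two designs.

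This raises the question studied here. *Can a sufficiently well designed momentum, followed by one matrix sign, match the guarantees of a separately transformed residual?* We show that no nonnegative, nonincreasing filter can, and we determine the exponent of the gap.

We make three contributions.

- **A layerwise bound.** Fixed-weight AIMuon obtains the better of the short-memory and long-memory bounds in each layer, without knowing which layers are noisy (Corollary 1).
- **A sharp separation.** On one problem class, AIMuon has complexity exponent $2$, the best filter has exponent $10/3$, and the best momentum–residual mixture has exponent $4$ (Theorem 1).
- **Adaptation to all memory lengths.** With $O(\sqrt{\log T})$ separately transformed residuals, one method nearly matches the bound for layerwise optimal momentum (Corollary 2).

## 2 Background and Related Work

We first discuss earlier results, and then define the problems and the competing methods.

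### 2.1 Related Work

**Convergence of normalized updates.** Cutkosky and Mehta (2020) showed that momentum gives normalized SGD complexity $O(\epsilon^{-4})$ without large batches. Kovalev (2025) and Riabinin et al. (2025) treat spectral and layerwise geometries. We use the standard estimate of the momentum's tracking error from this literature. The bound of Ren et al. (2026) concerns nuclear-norm weights, and its noise term does not decrease with the momentum coefficient.

**Lower bounds.** Karimireddy et al. (2019) showed that skewed noise can reverse sign descent. The closest lower bounds are those of Tao et al. (2026), who establish the order $\epsilon^{-4}$ for sign descent with EMA momentum and for Muon. Their construction uses a bias to fix the sign of the momentum while the gradient stays large. Lemma 5 also fixes the sign with a bias, but it must do so for an arbitrary nonincreasing filter, where the correct exponent is different.

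**Combining time scales.** Quasi-hyperbolic momentum (Ma and Yarats, 2019), aggregated momentum (Lucas et al., 2019), and AdEMAMix (Pagliardini et al., 2025) mix time scales linearly. Cautious optimizers (Liang et al., 2024) combine them nonlinearly, by masking coordinates where the update and the gradient disagree.

**Energy arguments.** Telescoping a convex function of the momentum is used by Chen et al. (2024) and Ren et al. (2026). Our Lemma 1 is an elementary case of the positivity principle of Zames and Falb (1968). Since $E_k$ is proportional to $M_k-M_{k-1}$, the fixed-weight update is a matrix analogue of the twisting controller (Levant, 1993).

### 2.2 Layerwise Setting

The parameter $\Theta$ consists of layers $\Theta^i\in\mathbb R^{m_i\times n_i}$, and $r_i=\min(m_i,n_i)$. We write
$$
\|\Theta\|=\max_i\|\Theta^i\|_2,\qquad \|\nabla F\|_*=\sum_i\|\nabla_iF\|_* ,
$$
where $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms. For a compact SVD $X=P\Sigma Q^\top$, let $\operatorname{MSign}(X)=PQ^\top$, with $\operatorname{MSign}(0)=0$. This map acts on each layer separately. The initial point is deterministic.

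**Assumption 1 (Initial gap and smoothness).** The objective is differentiable, $F(\Theta_0)-\inf F\le\Delta$, and
$$
\|\nabla_iF(\Theta)-\nabla_iF(\Theta')\|_*\le L_i\|\Theta-\Theta'\|\qquad\text{for all }i,\Theta,\Theta'.
$$

**Assumption 2 (Noise).** Conditionally on the past, the noise $G_k^i-\nabla_iF(\Theta_k)$ has mean zero and expected squared Frobenius norm at most $\sigma_i^2/r_i$.

Assumption 1 permits coupling between layers. The factor $r_i$ in Assumption 2 puts $\sigma_i$ on the scale of the nuclear norm. We measure stationarity by
$$
\mathcal G_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(\Theta_k)\|_* .
$$

### 2.3 Filtered Muon

A *filtered Muon method* is an iteration
$$
N_k=\sum_{j=0}^k h_jG_{k-j},\qquad 
\Theta^i_{k+1}=\Theta^i_k-\eta^i_k\operatorname{MSign}(N^i_k). \tag{1}
$$
The filter satisfies $h_0>0$ and $h_0\ge h_1\ge\dots\ge0$, and is shared by the layers. Each layer has its own deterministic, positive, nonincreasing stepsizes. This class includes all nonnegative mixtures of EMAs, finite windows, and power-law memories.

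The *Inside-MSign family* consists of the cases $N_k=M_k+cE_k$, where $0\le c\le1$ and $M_k$ is an EMA with coefficient $\beta\in[0,1)$. Muon has $c=0$, and Muon-Nesterov has $c=1-\beta$. Throughout this family, $h_j=h_1\beta^{j-1}$ for $j\ge1$.

## 3 AIMuon with a Fixed Residual Weight

### 3.1 The Update and Its Iteration

For $0<\beta,\lambda<1$ and $M_{-1}=0$, consider
$$
\begin{aligned}
M_k&=\beta M_{k-1}+(1-\beta)G_k,\qquad E_k=G_k-M_k,\\
U_k&=\frac{\operatorname{MSign}(M_k)+\lambda\operatorname{MSign}(E_k)}{1+\lambda},\qquad
\Theta_{k+1}=\Theta_k-\eta U_k .
\end{aligned}\tag{2}
$$
This is the fixed-weight direction of Ren et al. (2026), with exact matrix signs and without RMS matching. We call $\tau=\beta/(1-\beta)$ the *horizon* of the EMA.

The correction can be iterated. Choose horizons $0\le\tau_0<\dots<\tau_J$ and positive weights $\lambda_j$ that sum to one. Let $M^{(j)}$ be the zero-initialized EMA of the gradients with horizon $\tau_j$, and put $M^{(J+1)}=0$. Define
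$$
E_k^{(j)}=M_k^{(j)}-M_k^{(j+1)},\qquad 
U_k=\sum_{j=0}^J\lambda_j\operatorname{MSign}(E_k^{(j)}),\qquad
\Theta_{k+1}=\Theta_k-\eta U_k. \tag{3}
$$
The case $J=0$ is Muon. The case $J=1$, $\tau_0=0$ gives (2).

### 3.2 Conceptual Insights

**One update is aligned with two signals.** Put $\alpha=\min(\lambda,1-\lambda)/(1+\lambda)$. Lemma 2 shows that, in each layer and for every gradient sequence, (2) satisfies
$$
\sum_{k<T}\langle G_k,U_k\rangle\ge\alpha\sum_{k<T}\|G_k\|_*,
\qquad
\sum_{k<T}\langle M_k,U_k\rangle\ge\alpha\sum_{k<T}\|M_k\|_* .
$$
The analysis can therefore use whichever signal better estimates the true gradient of that layer.

**A single filter faces a conflict.** To withstand skewed noise, a filter must give recent gradients a small share of its weight. A weak persistent slope can then outweigh a large oscillating gradient. The iterate crosses a corrugated landscape without turning, and makes little progress while its gradient remains large.

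**The residual acts as a brake.** On such a landscape, (2) moves faster downhill than uphill. It spends more steps collecting the gradients that oppose its momentum, and these drain the momentum.

### 3.3 Stochastic Convergence

Define the error of layer $i$ at horizon $\tau$ by
$$
\mathcal E_i(\tau)=L_i\eta(1+\tau)+\frac{\sigma_i}{\sqrt{1+\tau}}.
$$
The usual bound for Muon is a constant times $\Delta/(\eta T)+\sum_i\mathcal E_i(\tau)$. The separate transformation places a minimum inside this sum.

**Corollary 1 (Layerwise stationarity bound).** Under Assumptions 1 and 2, iteration (2) with $\tau\le T$ satisfies
$$
\mathcal G_T\le\frac3\alpha\left[\frac{\Delta}{\eta T}+\sum_i\min\{\mathcal E_i(0),\mathcal E_i(\tau)\}\right].
$$
With $\mathcal E_i(0)$ in place of the minimum, the bound holds for every $\tau$.

In particular, the complexity without noise is $O(\Delta\sum_iL_i/(\alpha\epsilon)^2)$, however close $\beta$ is to one.

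**Corollary 2 (Adaptation to all horizons).** Suppose Assumptions 1 and 2 hold, $J\ge1$, and $T\ge2^{J+1}$. With $1+\tau_j=(T/2)^{j/J}$ and $\lambda_j=2^j/(2^{J+1}-1)$, iteration (3) satisfies
$$
\mathcal G_T\le 6\cdot2^J\,T^{1/(3J)}\left[\frac{\Delta}{\eta T}+\sum_i\ \min_{0\le\tau\le T/2-1}\mathcal E_i(\tau)\right].
$$

For $J=\lfloor\sqrt{\log_2T}\rfloor$, the prefactor is $2^{O(\sqrt{\log T})}$. The horizons and weights use no information about the layers. Both corollaries follow from Theorem 2 in Appendix A.

## 4 Separation from Filtered Muon

### 4.1 Problem Class

Fix any two layer shapes with $r_1\ge2$. Let $\mathcal P(\epsilon,\Delta)$ be the class of problems satisfying Assumptions 1 and 2 with
$$
(L_1,\sigma_1)=(1,0),\qquad (L_2,\sigma_2)=(\epsilon^2,1).
$$
The first layer is sharp and noiseless, and the second is flat and noisy. All hyperparameters, including the whole filter, may depend on $\epsilon$, $\Delta$, and the shapes.

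### 4.2 Main Result

**Theorem 1 (Sharp separation).**

(a) Let $\Delta\ge1$ and let $\epsilon$ be sufficiently small. Each design below can be tuned so that $\mathcal G_T\le\epsilon$ throughout $\mathcal P(\epsilon,\Delta)$, with $T$ as shown.

| Design | Matrix signs per layer and step | $T$ |
|---|---|---|
| Inside-MSign family | 1 | $O(\Delta\epsilon^{-4})$ |
| Filtered Muon | 1 | $O(\Delta\epsilon^{-10/3})$ |
| AIMuon (2), any fixed $\lambda\in(0,1)$ | 2 | $O(\Delta\epsilon^{-2})$ |

(b) For every $\gamma\in(0,1)$ there are constants $\Delta$ and $\epsilon_0$, depending only on $\gamma$, such that the following holds for $\epsilon<\epsilon_0$. For every filtered Muon method, some problem in $\mathcal P(\epsilon,\Delta)$ with additive i.i.d. noise has
$$
\mathbb E\|\nabla F(\Theta_k)\|_*\ge2\epsilon\qquad\text{for all }k\le\epsilon^{-10/3+\gamma}.
$$
For every method in the Inside-MSign family, the range can be taken to be $k\le\epsilon^{-4+\gamma}$.

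The proof is in Appendix B. The exponent $2$ cannot be improved uniformly over shapes. Objectives depending only on one row of the first layer already contain the Euclidean problems of Carmon et al. (2020), which require $\Omega(\Delta\epsilon^{-2})$ gradient evaluations in high dimension.

### 4.3 Component Analysis

**Role of the filter.** A mixture of two EMAs, with horizons of order $\epsilon^{-2/3}$ and $\epsilon^{-2}$, attains the exponent $10/3$. Further time scales inside the matrix sign cannot improve it.

**Role of shared momentum.** Giving each layer its own $\beta$ removes the conflict when the layers are known. However, the layers can be diagonal blocks of one weight matrix, expressed in unknown orthonormal bases. The matrix sign acts blockwise and commutes with these changes of basis. Thus the bound for (2) and the lower bounds also hold for a single weight matrix with this hidden structure.

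**Role of weighting and RMS matching.** On a $1\times1$ layer, the nuclear-weighted matrix sign is the identity map, so separate transformation coincides with mixing. On the same layer, RMS matching turns (2) into Muon. Our hard instances can be read as three such layers. Adding RMS matching to (2) would therefore invalidate Corollary 1.

## 5 Conclusion

Transforming the residual separately lets one update follow both a short and a long memory. When curvature and noise differ between parts of the model, this gives a polynomial improvement over every shared nonnegative, nonincreasing filter followed by one matrix sign.

**Limitations and outlook.** Our results concern exact matrix signs and worst-case problems. They do not establish the cause of the pretraining gains reported for AIMuon, whose implementation uses RMS matching. The lower bounds do not cover signed or time-varying filters, adaptive stepsizes, warmup, or methods that retain gradient magnitudes. It remains open whether the prefactor in Corollary 2 can be made polylogarithmic.

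## Appendix A: Stochastic Convergence Analysis

### A.1 Assumptions and Main Result

**Theorem 2 (Stationarity bound for iterated residuals).** Suppose Assumptions 1 and 2 hold, $\tau_0\le T$, and
$$
\alpha:=\min_{0\le j\le J}\Big(\lambda_j-\sum_{l<j}\lambda_l\Big)>0.
$$
Then iteration (3) satisfies
$$
\mathcal G_T\le\frac3\alpha\left[\frac\Delta{\eta T}+\sum_i\min_j\mathcal E_i(\tau_j)\right],
$$
where each minimum is over the indices $j$ with $\tau_0+\dots+\tau_j\le T$.

### A.2 Preliminary Inequalities

All sequences vanish at negative indices. Put $(\partial X)_k=X_k-X_{k-1}$. The EMA with horizon $\tau$ is the operator $\mathcal A_\tau=(1+\tau\partial)^{-1}$. These operators are causal convolutions, so they commute. For matrix sequences in one layer, write
$$
|X|=\sum_{k<T}\|X_k\|_*,\qquad [X,Y]=\sum_{k<T}\langle X_k,\operatorname{MSign}(Y_k)\rangle .
$$
The bracket is linear in $X$, has absolute value at most $|X|$, and satisfies $[Y,Y]=|Y|$. Also $|\mathcal A_\tau X|\le|X|$, because the EMA weights are nonnegative and sum to one.

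**Lemma 1 (Positivity).** For $0\le s\le t$ and every sequence $Y$,
$$
[\partial\mathcal A_sY,Y]\ge0,\qquad [(1+t\partial)\mathcal A_sY,Y]\ge|Y|.
$$

*Proof.* For $s=0$,
$$
[\partial Y,Y]\ge\sum_{k<T}(\|Y_k\|_*-\|Y_{k-1}\|_*)\ge0.
$$
For $s>0$, we have $s\partial\mathcal A_sY=Y-\mathcal A_sY$ and $[Y-\mathcal A_sY,Y]\ge|Y|-|\mathcal A_sY|\ge0$. The second claim follows from $(1+t\partial)\mathcal A_s=1+(t-s)\partial\mathcal A_s$. ∎

**Lemma 2 (Simultaneous alignment).** Let $\alpha>0$ be as in Theorem 2. In each layer, for every gradient sequence and every $0\le j\le J$,
$$
\sum_{k<T}\langle M_k^{(j)},U_k\rangle\ge\alpha|M^{(j)}|.
$$

*Proof.* Put $e_q=|E^{(q)}|$. Since $M^{(l)}=\sum_{q\ge l}E^{(q)}$, we have $|M^{(l)}|\le\sum_{q\ge l}e_q$.

For $j\le l<J$, the identity $\mathcal A_s-\mathcal A_t=(t-s)\partial\mathcal A_s\mathcal A_t$ gives
$$
M^{(j)}-M^{(l+1)}=\frac{\tau_{l+1}-\tau_j}{\tau_{l+1}-\tau_l}\,(1+\tau_l\partial)\mathcal A_{\tau_j}E^{(l)}.
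$$
The fraction is at least one. For $l=J$, the same identity holds with the fraction replaced by one. Lemma 1 therefore yields
$$
[M^{(j)},E^{(l)}]\ge e_l-|M^{(l+1)}|\ge e_l-\sum_{q>l}e_q\qquad(l\ge j).
$$
For $l<j$, we use $[M^{(j)},E^{(l)}]\ge-\sum_{q\ge j}e_q$. Multiplying by $\lambda_l$ and summing gives
$$
\sum_{k<T}\langle M_k^{(j)},U_k\rangle\ge\sum_{q\ge j}\Big(\lambda_q-\sum_{l<q}\lambda_l\Big)e_q\ge\alpha|M^{(j)}|.\qquad∎
$$

Write $H_k^i=\nabla_iF(\Theta_k)$, and define the mean tracking error
$$
z_i(\tau)=\frac1T\,\mathbb E|H^i-\mathcal A_\tau G^i|.
$$

**Lemma 3 (Descent and tracking).** Under Assumptions 1 and 2,
$$
F(\Theta+D)\le F(\Theta)+\langle\nabla F(\Theta),D\rangle+\tfrac12\|D\|\sum_iL_i\|D^i\|_2. \tag{4}
$$
For every set $I$ of layers and every $s>0$,
$$
\sum_{i\in I}\|H_0^i\|_*\le\frac\Delta s+\frac s2\sum_{i\in I}L_i. \tag{5}
$$
If $\|\Theta_{k+1}-\Theta_k\|\le\eta$ for all $k$, then
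$$
z_i(\tau)\le\frac{\tau\|H_0^i\|_*}{T}+\tau L_i\eta+\frac{\sigma_i}{\sqrt{1+2\tau}}. \tag{6}
$$

*Proof.* Integrating Assumption 1 along a segment gives (4). For (5), apply (4) at $\Theta_0$ with $D^i=-s\operatorname{MSign}(H_0^i)$ for $i\in I$ and $D^i=0$ otherwise.

For (6), omit the layer index and put $\beta=\tau/(1+\tau)$. Unrolling the EMA gives
$$
H_k-(\mathcal A_\tau G)_k=\beta^{k+1}H_0+\sum_{l=1}^k\beta^{k-l+1}(H_l-H_{l-1})-(1-\beta)\sum_{l=0}^k\beta^{k-l}(G_l-H_l).
$$
Since $\sum_{k\ge1}\beta^k=\tau$, the first two terms give the first two terms of (6). The noise terms are martingale differences, so the last term has expected squared Frobenius norm at most
$$
\frac{1-\beta}{1+\beta}\cdot\frac{\sigma_i^2}{r_i}=\frac{\sigma_i^2}{r_i(1+2\tau)}.
$$
Apply $\|X\|_*\le\sqrt{r_i}\|X\|_F$ and Jensen's inequality. ∎

### A.3 Proof of Theorem 2

The weights sum to one, so $\|U_k\|\le1$ and $\alpha\le1$. The iterates are bounded at each finite time, so all expectations below are finite. Summing (4) gives
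$$
\frac1T\sum_{k<T}\sum_i\mathbb E\langle H_k^i,U_k^i\rangle\le\frac\Delta{\eta T}+\frac\eta2\sum_iL_i. \tag{7}
$$

For each layer, choose a minimizing index $j(i)$ and put $t_i=\tau_{j(i)}$. Lemma 2 and the triangle inequality give
$$
\sum_{k<T}\langle H_k^i,U_k^i\rangle\ge\alpha|H^i|-2|H^i-\mathcal A_{t_i}G^i|. \tag{8}
$$

Apply (5) with $s=\eta T$ to each group of layers having the same index. The distinct horizons in use sum to at most $T$, so
$$
\sum_i\frac{t_i\|H_0^i\|_*}{T}\le\frac\Delta{\eta T}+\frac\eta2\sum_it_iL_i.
$$
Combining this with (6)–(8), we obtain
$$
\alpha\mathcal G_T\le\frac{3\Delta}{\eta T}+\sum_i\left[L_i\eta\Big(\frac12+3t_i\Big)+\frac{2\sigma_i}{\sqrt{1+2t_i}}\right].
$$
Each bracket is at most $3\mathcal E_i(t_i)$. ∎

### A.4 Proofs of the Corollaries

Corollary 1 is the case $(\tau_0,\tau_1)=(0,\tau)$ and $(\lambda_0,\lambda_1)=(\lambda,1)/(1+\lambda)$.

For Corollary 2, put $q=(T/2)^{1/J}\ge2$. Then $\sum_j\tau_j\le2q^J=T$ and $\alpha^{-1}=2^{J+1}-1$. For every $\tau$ with $1\le1+\tau\le q^J$, some $j\in\{0,\dots,J\}$ satisfies
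$$
q^{-2/3}\le\frac{q^j}{1+\tau}\le q^{1/3}.
$$
For this index, $\mathcal E_i(\tau_j)\le q^{1/3}\mathcal E_i(\tau)$. Theorem 2 gives the claim. ∎

## Appendix B: Proof of Theorem 1

### B.1 Upper Bounds

**Inside-MSign family.** Apply Theorem 2 to Muon, for which $J=0$ and $\alpha=1$. Take
$$
1+\tau_0=(12/\epsilon)^2,\qquad\eta=(\epsilon/12)^3,\qquad T=\lceil\Delta(12/\epsilon)^4\rceil.
$$
The bracket consists of four terms, each at most $\epsilon/12$.

**AIMuon.** Put $C=12/\alpha$ and take
$$
1+\tau=(C/\epsilon)^2,\qquad\eta=\epsilon/C^3,\qquad T=\lceil C^4\Delta/\epsilon^2\rceil.
$$
In Corollary 1, use $\mathcal E_1(0)$ and $\mathcal E_2(\tau)$. The four resulting terms are each at most $\epsilon/C$.

**Filtered Muon.** Put $w=(20/\epsilon)^{2/3}$ and use
$$
N=\frac{w\mathcal A_{w^3}+\mathcal A_w}{w+1}\,G=(1+w^2\partial)\mathcal A_w\mathcal A_{w^3}G.
$$
This is a nonnegative mixture of two EMAs. The identity
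$$
(1+w\partial)(1+w^3\partial)=(1+w^2\partial)^2+w(w-1)^2\partial
$$
gives
$$
G=N+w^2\partial N+w(w-1)^2\partial\mathcal A_{w^2}N.
$$
Also, $\mathcal A_wG=(1+w^3\partial)\mathcal A_{w^2}N=wN-(w-1)\mathcal A_{w^2}N$.

In the first layer $G^1=H^1$, so these identities and Lemma 1 give
$$
[H^1,N^1]\ge|N^1|\ge\frac{|\mathcal A_wG^1|}{2w}\ge\frac{|H^1|-|H^1-\mathcal A_wG^1|}{2w}.
$$
In the second layer, $[H^2,N^2]\ge|H^2|-2|H^2-N^2|$.

Use the constant stepsize $\eta$ in the first layer and $\eta/(2w)$ in the second. Summing (4) and dividing by $\eta T/(2w)$ yields
$$
\mathcal G_T\le\frac{2w\Delta}{\eta T}+2w\eta+z_1(w)+2z_2(w^3)+\frac2wz_2(w).
$$
Take $\eta=\epsilon/(20w)$ and $T=\lceil400\Delta w^2/\epsilon^2\rceil=O(\Delta\epsilon^{-10/3})$. By (5), $\|H_0^i\|_*\le\sqrt{2L_i\Delta}$. Hence (6) gives, uniformly in $\Delta\ge1$,
$$
\mathcal G_T\le\frac{2w\Delta}{\eta T}+3w\eta+4w^{-3/2}+o(\epsilon)\le\frac{9\epsilon}{20}+o(\epsilon).
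$$
This proves part (a). ∎

### B.2 Preliminary Constructions

Fix a filter as in (1), and write
$$
W_k=\sum_{j\le k}h_j,\qquad V_k=\Big(\sum_{j\le k}h_j^2\Big)^{1/2}.
$$
The first two lemmas construct the noiseless layer, and the third constructs the noise. Given positive stepsizes $\eta_k$, put $s_k=\sum_{l<k}\eta_l$.

**Lemma 4 (Interpolation).** Suppose $g_0,\dots,g_T\in[-A,A]$ and $|g_{k+1}-g_k|\le\eta_k/4$. Define the *cost* of step $k$ by
$$
\kappa_k=\eta_k\frac{g_k+g_{k+1}}2-\frac{\eta_k^2}{16}.
$$
There is a function $f:\mathbb R\to\mathbb R$ with $\frac12$-Lipschitz derivative such that $f'(-s_k)=g_k$ for $0\le k\le T$, and
$$
f(0)-\inf f\le4A^2+\max_{0\le t\le T}\sum_{k<t}\kappa_k.
$$

*Proof.* On $[s_k,s_{k+1}]$, let $\phi(s)$ be the linear interpolant of $g_k$ and $g_{k+1}$, minus $\frac14\min(s-s_k,s_{k+1}-s)$. Outside $[0,s_T]$, continue $\phi$ linearly to zero with slope of magnitude $\frac12$, and then keep it zero. The function $\phi$ is $\frac12$-Lipschitz. Put $f(x)=-\int_0^{-x}\phi(s)\,ds$, so that $f'(x)=\phi(-x)$.

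The integral of $\phi$ over $[s_k,s_{k+1}]$ is $\kappa_k$. On this interval,
$$
\phi(s)\le A-\tfrac14\min(s-s_k,s_{k+1}-s),
$$
so the positive part of $\phi$ has integral at most $4A^2$. Each outer continuation changes $f$ by at most $A^2$. These facts give the bound. ∎

**Lemma 5 (Corrugated slopes).** Let $A>0$, let $K\le T$, and let the stepsizes be positive and nonincreasing. Suppose an integer $w_0\ge168$ satisfies
$$
\sum_{j<w_0}h_j\le\frac{5W_K}{w_0}. \tag{9}
$$
Then there are $f_1,f_2:\mathbb R\to\mathbb R$ with $\frac12$-Lipschitz derivatives and the following properties. For an absolute constant $C$,
$$
f_\nu(0)-\inf f_\nu\le CA^2\Big(w_0+\frac{T\log w_0}{w_0^2}\Big).
$$
Moreover, the noiseless iterates $x_{\nu,k}$ of (1) on $f_\nu$, started at zero, satisfy
$$
|f_1'(x_{1,k})|+|f_2'(x_{2,k})|\ge A/2\qquad(K\le k\le T).
$$

*Proof.* We prescribe two gradient sequences whose filtered values are always positive. The iterates on the functions from Lemma 4 are then $-s_k$, by induction.

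*Construction.* Consider the integers $w=w_0,2w_0,4w_0,\dots$ for which
$$
\theta_w:=21w/w_0^2\le1/8.
$$
There are $O(\log w_0)$ of them, and the largest exceeds $w_0^2/336$. Among the steps $K\le k<T$, define the stages
$$
I_{w_0}=\Big\{k:\frac{16A}{w_0}\le\eta_k<16A\Big\},\qquad
I_w=\Big\{k:\frac{16A}{w}\le\eta_k<\frac{32A}{w}\Big\}\quad(w>w_0).
$$
They are disjoint intervals and occur in order of increasing $w$.

For $k\le K$, both sequences take the value
$$
g_k=\max\{A\theta_{w_0},\ A-(s_K-s_k)/4\}.
$$
For $k\ge K$, both equal $A$ except during the following oscillations. Put $d_{w_0}=0$ and $d_w=\lceil\theta_w(T+1)\rceil$ for $w>w_0$. Let
$$
n_w=\max\Big\{0,\Big\lfloor\frac{\#I_w-d_w-w}{4w}\Big\rfloor\Big\}.
$$
If $n_w>0$, the first sequence waits until $k_0=\min I_w+d_w$ and then follows
$$
g_{k_0+t}=A\Big[\theta_w+(1-\theta_w)\cos\frac{\pi t}{2w}\Big],\qquad0\le t<4wn_w.
$$
The second sequence performs the same oscillation $w$ steps later. Both oscillations fit inside the stage and return to $A$.

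During an oscillation, $|g_{k+1}-g_k|\le\pi A/(2w)\le\eta_k/4$. Thus both sequences satisfy the hypotheses of Lemma 4. At any $k\ge K$, either one sequence equals $A$, or both oscillate a quarter period apart. In the second case, their absolute values sum to at least $A(1-3\theta_w)\ge A/2$.

*Positivity of the filtered gradient.* Fix either sequence. For $k\le K$, all gradients so far are positive, so $N_k>0$. For $k>K$, let $w$ be the parameter of the most recent oscillation begun by time $k$, or put $w=w_0$ if there is none. We claim that
$$
\sum_{l=t}^k(g_l-A\theta_w)\ge-4Aw\qquad(0\le t\le k). \tag{10}
$$
We use the fact that any sum of consecutive values of $\cos(\pi l/(2v))$, for a positive integer $v$, lies in $[-2v,2v]$.

If $w=w_0$ or $t\ge\min I_w$, every term of (10) outside that oscillation is nonnegative. The sum is then at least $-2Aw$.

Otherwise, the window contains the first $d_w$ indices of $I_w$. Their gradients sum to at least $A\theta_w(T+1)$, which covers all the subtracted terms. The gradients in each oscillation with parameter $v\le w$ contribute at least $-2Av$, and all other gradients are positive. The parameters are dyadic, so (10) follows.

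Each term in (10) is also at least $-2A$. A window of length $\ell$ therefore has sum at least $-2A\min(\ell,2w)$. The truncated filter $(h_0,\dots,h_k)$ is nonincreasing, so it is a nonnegative combination of indicators of initial intervals. Applying the window bound to each indicator gives
$$
N_k\ge A\theta_wW_k-2A\sum_{j<2w}h_j.
$$
Monotonicity and (9) give $\sum_{j<2w}h_j\le10wW_K/w_0^2$. Since $W_k\ge W_K$, we conclude that $N_k\ge AwW_K/w_0^2>0$.

*Cost.* We bound the total cost of any initial segment of steps. We repeatedly use $\eta g-\eta^2/16\le4g^2$.

1. Before $K$, a step with both endpoint gradients equal to $A\theta_{w_0}$ costs $O(A^2/w_0^2)$. The steps with both values larger have total length at most $4A$. Together with the one transition step, they cost at most $8A^2$.
2. From $K$ onward, a step with $\eta_k\ge16A$ has nonpositive cost. Any other step outside the stages has $\eta_k=O(A/w_0^2)$ and costs $O(A^2/w_0^2)$.
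3. Stage $I_w$ has fewer than $d_w+5w$ nonoscillating steps. For $w=w_0$, they cost $O(A^2w_0)$ in total. For $w>w_0$, each costs at most $32A^2/w$, giving a total of $O(A^2(1+T/w_0^2))$.
4. An oscillating step costs $\eta_kA\theta_w-\eta_k^2/16$ plus a cosine term. The first part is at most $4A^2\theta_{w_0}^2$ for $w=w_0$, and at most $32A^2\theta_w/w$ otherwise. Both bounds are $O(A^2/w_0^2)$.
5. The stepsizes are nonincreasing. Summation by parts therefore bounds every partial sum of the cosine terms in stage $I_w$ by $2wA\max_{k\in I_w}\eta_k$. This is at most $32A^2w_0$ for $w=w_0$, and at most $64A^2$ otherwise.

Adding these bounds over the $O(\log w_0)$ stages and applying Lemma 4 completes the proof. ∎

**Lemma 6 (Skewed noise).** For every $a\in(1,2)$ there are $u>0$ and $b\in(0,1)$ with the following property. For every $T\ge1$, there are i.i.d. variables $\zeta_k$ with mean zero and variance at most one such that, for every filter and every $k<T$,
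$$
\mathbb P\Big(\sum_{j\le k}h_j\zeta_{k-j}<-uT^{1/2-1/a}V_k\Big)\ge\frac{1+b}2.
$$

*Proof.* Let $\xi$ be a mean-zero $a$-stable variable that is totally skewed to the right. We use three standard facts (Samorodnitsky and Taqqu, 1994, Section 1.2; Bertoin, 1996, Chapter VIII).

- For independent copies $\xi_j$ and $h_j\ge0$, the sum $\sum_jh_j\xi_j$ has the law of $(\sum_jh_j^a)^{1/a}\xi$.
- $\mathbb P(\xi<0)=1/a$, which exceeds $1/2$.
- $x^a\,\mathbb P(\xi>x)$ has a finite positive limit as $x\to\infty$, and the negative part of $\xi$ has finite moments of all orders.

Choose $v,b>0$ with $\mathbb P(\xi<-v)\ge\frac12+b$. Put $X=C_0T^{1/a}$, with $C_0$ large enough that $T\,\mathbb P(\xi>X)\le b/2$ for all $T\ge1$. Define $\xi'$ to be $\xi$ when $\xi\le X$, and $\mathbb E[\xi\mid\xi>X]$ otherwise. Then $\mathbb E\xi'=0$. The tail estimate gives $\mathbb E\xi'^2\le C_1^2T^{2/a-1}$, with $C_1$ independent of $T$.

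Let $\zeta_k=C_1^{-1}T^{1/2-1/a}\xi_k'$ and $u=v/C_1$. With probability at least $1-b/2$, none of the first $T$ variables is modified. The claim follows from the first fact and the inequality $(\sum_{j\le k}h_j^a)^{1/a}\ge V_k$. ∎

### B.3 Lower Bounds

Put $p=4/3$ for a general filter and $p=2$ for the Inside-MSign family. Define
$$
T=\lfloor\epsilon^{-2-p+\gamma}\rfloor,\qquad
\delta=\epsilon^{1-\gamma/3},\qquad
K=\min\{k:V_k\le\delta W_k\},
$$
with $K=\infty$ if the set is empty. The noisy layer will keep the expected gradient norm large up to time $K$, and the noiseless layer will do so afterward. Every smallness condition on $\epsilon$ below depends only on $\gamma$.

**Reduction to scalar problems.** Let $Q_1,Q_2$ be nonzero diagonal $0$–$1$ matrices with disjoint supports and the shape of the first layer. Let $Q_3$ be the rectangular identity of the second layer. Put
$$
x_\nu=\frac{\langle Q_\nu,\Theta^1\rangle}{\|Q_\nu\|_F^2}\quad(\nu=1,2),\qquad
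y=\frac{\langle Q_3,\Theta^2\rangle}{r_2},
$$
and let $F=f_1(x_1)+f_2(x_2)+f_3(y)$. Start at $\Theta_0=0$, and add the noise $\zeta_kQ_3/r_2$ to the second layer's gradient.

Under (1), each of $x_1,x_2,y$ follows the scalar version of (1), and
$$
\|\nabla F\|_*=|f_1'(x_1)|+|f_2'(x_2)|+|f_3'(y)|.
$$
The three coordinates are $1$-Lipschitz in the spectral norm. The smoothness and noise conditions therefore hold if $f_1'$ and $f_2'$ are $\frac12$-Lipschitz, $f_3'$ is $\epsilon^2$-Lipschitz, and $\zeta_k$ has mean zero and variance at most one.

**Times up to $K$.** Take the noise from Lemma 6 with $a=16/(8+\gamma)$. Since $T\le\epsilon^{-4}$, we have $T^{1/2-1/a}\ge\epsilon^{\gamma/4}$. Put $B=2\epsilon/b$ and define
$$
f_3'(y)=\min\{B,\max\{0,B+\epsilon^2y\}\}.
$$
Then $f_3(0)-\inf f_3=2/b^2$.

For small $\epsilon$, we have $u\epsilon^{\gamma/4}\delta\ge B$. Hence $uT^{1/2-1/a}V_k>BW_k$ whenever $k<K$. Since $f_3'\le B$, the filtered stochastic gradient of $y$ is at most
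$$
BW_k+\sum_{j\le k}h_j\zeta_{k-j}.
$$
For $k<\min(K,T)$, Lemma 6 shows that it is negative with probability at least $(1+b)/2$. The expected increment of $y$ is thus at least $b$ times the stepsize.

Let $S_k$ be the sum of the second layer's first $k$ stepsizes. For $1\le k\le\min(K,T)$, we obtain
$$
bS_k\le\mathbb Ey_k\le S_k\,\mathbb P(y_k\ge0),
$$
where the second inequality uses $y_k\le S_k$. Therefore $\mathbb E|f_3'(y_k)|\ge bB=2\epsilon$. This also holds at $k=0$. If $K\ge T$, we finish by taking $f_1=f_2=0$.

**Times after $K$.** Suppose $K<T$. The Cauchy–Schwarz inequality gives $K+1\ge\delta^{-2}$. Put $w_0=\lfloor\delta^{-p/2}\rfloor$, which is at least $168$ for small $\epsilon$. We verify (9).

For a general filter, $w_0\le K+1$ and
$$
\sum_{j<w_0}h_j\le\sqrt{w_0}\,V_K\le\sqrt{w_0}\,\delta W_K\le\frac{W_K}{w_0}.
$$

For the Inside-MSign family, $h_0\le\delta W_K\le W_K/2$. The geometric tail gives
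$$
\delta^2W_K^2\ge\sum_{j=1}^Kh_j^2\ge\frac{h_1}2\sum_{j=1}^Kh_j\ge\frac{h_1W_K}4.
$$
Thus $h_1\le4\delta^2W_K$, and
$$
\sum_{j<w_0}h_j\le(\delta+4w_0\delta^2)W_K\le\frac{5W_K}{w_0}.
$$

Apply Lemma 5 with $A=4\epsilon$ and the first layer's stepsizes. It gives $\|\nabla_1F(\Theta_k)\|_*\ge2\epsilon$ for $K\le k\le T$. The initial gaps of $f_1$ and $f_2$ are
$$
O\Big(\epsilon^2w_0+\frac{\epsilon^2T\log w_0}{w_0^2}\Big)
=O\Big(\epsilon+\epsilon^{\gamma(1-p/3)}\log\frac1\epsilon\Big)=o(1).
$$
For small $\epsilon$, the problem therefore belongs to $\mathcal P(\epsilon,\Delta)$ with $\Delta=1+2/b^2$. Its expected gradient norm is at least $2\epsilon$ at every $k\le T$, which proves part (b). ∎
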